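# Distributed Kalman-filtering: A quadratic gap from distributed optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits a sensor network must exchange to match centralized Kalman-filtering (CKF) when every sensor has a private, time-varying measurement model. The correction step of distributed Kalman-filtering (DKF) is a quadratic consensus optimization problem. With $n$ variables and condition number $\kappa$, such a problem can be solved with about $n\sqrt\kappa$ bits per link. We prove that this accelerated rate is impossible for filtering. In high dimension, any algorithm whose mean square error stays within a factor $\Gamma$ of that of CKF must send $\Omega(n\kappa/\Gamma)$ bits across every cut of the network in some sampling period. For polynomially ill-conditioned models it must send $\Omega(n^2)$ bits, the cost of exchanging information matrices. The bounds allow nonlinear processing, randomization and any number of rounds. A DKF algorithm attaining both bounds up to logarithmic factors is also given.

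## I. Introduction

The Kalman-filter solves a growing least-squares problem recursively [1], [2]. When the sensors are spread over a network, CKF requires a fusion center, whereas DKF asks each sensor to reproduce the centralized estimate by talking to its neighbors.

Ryu and Back [3] formulated the correction step of DKF as a consensus optimization problem and derived a filter from dual ascent. Their filter solves two problems per sample: one in $n$ variables for the estimate, and one in $n(n+1)/2$ variables for the covariance. They left open the effect of inexact solutions and the reduction of the communication load. A basic question lies behind both issues: is DKF as cheap as the optimization problem to which it reduces?

Earlier work approaches this question from two sides. On the filtering side, information matrices are exchanged in [4], [5] and in the optimization-based filters [6], [7]. In [8], the iterations exchange only estimates, at the price of a conservative covariance. These works do not give lower bounds.

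On the optimization side, lower bounds of order $\sqrt\kappa$ on the number of rounds are proved in [9], [10] for algorithms with restricted operations. Bounds for matrix-vector oracles, with random orthogonal matrices in the hard instances, appear in [11], [12]. For unrestricted protocols, bounds of order $n\log(1/\varepsilon)$ bits go back to [13]; see also [14]. Bounds of order $n^2$ are known for exact linear systems [15] and for one-way protocols [16]. All of these concern a single static problem.

This paper answers the question negatively. Up to logarithms, the cost per state coordinate is $\kappa$ for filtering and at most $\sqrt\kappa$ for optimization. The reason is that one new measurement can reopen $\sqrt\kappa$ earlier correction problems, each of which needs $\sqrt\kappa$ iterations. The main work is to show that no protocol can avoid this, even though only one $n$-vector has to be returned and the earlier periods can be used for preparation. Ideas borrowed from elsewhere are credited where they are used.

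Section II states the problem and the results, and Section III gives the algorithm. Section IV proves two-party lower bounds, which Section V transfers to DKF.

**Notation**: The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A contraction is a matrix with $\|S\|\le1$. Symmetric matrices are compared in the semidefinite order. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Graph theory**: The network is a connected undirected graph with $N\ge2$ nodes. A *cut* is the set of links between a nonempty proper subset of the nodes and its complement.

## II. Distributed Kalman-filtering and Its Communication Cost

Consider the system
$$x_k=Fx_{k-1}+w_k,\qquad y_{i,k}=H_{i,k}x_k+v_{i,k},$$
where $x_k\in\mathbb R^n$ and $x_0=0$. The noises $w_k\sim\mathsf N(0,Q)$ and $v_{i,k}\sim\mathsf N(0,R_{i,k})$ are independent and have positive definite covariances. The plant $(F,Q)$ is public. As in [3], the sensor model is private. Here it may vary with time, and node $i$ learns $(H_{i,k},R_{i,k})$ at time $k$.

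### A. Centralized Kalman-filtering as trajectory optimization

Let $\mathcal H_k$ be the block tridiagonal Hessian of
$$\frac12\sum_{j=1}^k\Big(\|\xi_j-F\xi_{j-1}\|^2_{Q^{-1}}+\sum_i\|y_{i,j}-H_{i,j}\xi_j\|^2_{R_{i,j}^{-1}}\Big),\qquad \xi_0=0 .$$
The CKF estimate $\hat x_k$ is the last block of the minimizer $\hat{\mathbf x}$, and its error covariance is $P_k=[\mathcal H_k^{-1}]_{kk}$.

Put $J_{i,k}=H_{i,k}^\top R_{i,k}^{-1}H_{i,k}$ and $J_k=\sum_iJ_{i,k}$. Block elimination shows that, for arbitrary vectors $g_k$ and $z_0=0$,
$$z_k=(I-P_kJ_k)Fz_{k-1}+P_kg_k\quad\Longrightarrow\quad z_k=\sum_{j\le k}[\mathcal H_k^{-1}]_{kj}\,g_j. \tag{1}$$
CKF is the case $g_k=\sum_iH_{i,k}^\top R_{i,k}^{-1}y_{i,k}$.

Fix $\kappa\ge2$. A sequence of sensor models is *admissible* if
$$I\le\mathcal H_k\le\kappa I\quad\text{for all }k .$$
Then $J_k\le\kappa I$ and $I\le P_k^{-1}\le\kappa I$. In particular, every correction problem of [3] has condition number at most $\kappa$. We call the plant *normalized stable* if the covariance of $[x_1;\dots;x_k]$ is at most $I$ for all $k$.

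### B. Formulation of the communication problem

A *DKF algorithm* is any rule by which the nodes exchange bits and produce estimates $\hat x_{i,k}$ before the next sample arrives. The nodes know the graph and have unlimited memory, computation and common randomness. In each period the transmissions follow a finite schedule fixed in advance, with any number of rounds. Each transmission is a word of a prefix-free binary code.

The algorithm is *$\Gamma$-accurate* if
$$\mathbb E\|x_k-\hat x_{i,k}\|^2\le\Gamma\operatorname{tr}P_k$$
for all $i$, all $k$ and all admissible sequences. The *load* on a set of links is the expected number of bits it carries in one period, maximized over periods and admissible sequences.

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let $n\ge C$, $\Gamma\ge1$ and $\kappa\ge C\Gamma$. There is a normalized stable plant, depending only on $n$ and $\kappa$, such that the following hold for every $\Gamma$-accurate algorithm and every cut.

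- (a) If $n\ge\kappa^C$, the load is at least $cn\kappa/\Gamma$.
- (b) If $\kappa\ge C\Gamma n^3$, the load is at least $cn^2$.
- (c) Suppose $n\ge\kappa^C$ and $\Gamma\le1+c/\sqrt\kappa$. For every $K\ge\sqrt\kappa$, some admissible sequence forces at least $cKn\kappa$ expected bits across the cut in the first $K$ periods. $\diamond$

**Theorem 2.** Let $\varepsilon>0$ and $\mu=n+N+\kappa+\|F\|+\|Q\|+1/\varepsilon$. For every plant, some algorithm has error covariance at most $(1+\varepsilon)P_k$ at all nodes and times, on all admissible sequences. It uses only a spanning tree, with load
$$O\big(n\min\{\kappa,n\}\log^3\mu\big)$$
per link. If the plant is normalized stable and $2\le\Gamma\le\kappa$, error covariance at most $\Gamma P_k$ is attainable with load $O(n(\kappa/\Gamma)\log^3\mu)$ per link, where $\varepsilon=1/4$. $\diamond$

### C. Interpretations for existing DKF algorithms

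Apply (a) to the cuts around single nodes and add the results. On every connected graph, the optimal sum of the link loads is then $Nn\kappa/\Gamma$ up to logarithms.

In the regime of (a), suppose two nodes exchange $l^*$ state-sized vectors per sample, with $w$ bits per entry. Their worst-case error exceeds that of CKF by a factor of at least $c\kappa/(l^*w)$, whichever optimization method they use. Part (b) shows that the order $n^2$ of the covariance problem in [3] cannot be avoided in general.

Part (c) separates filtering from batch optimization in total traffic. The series (2) below solves the entire $K$-sample problem with $Kn\sqrt\kappa$ bits per link, up to logarithms. Real-time operation costs $\sqrt\kappa$ times more.

## III. A Solution to DKF Problem with Optimal Load

The algorithm applies $P_k$ to the innovation without forming it. Its ingredients are classical: Chebyshev expansion and the decay of inverses of banded matrices [17]. Let $\mathsf T_l$ be the Chebyshev polynomials, and set
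$$X=\frac{(\kappa+1)I-2\mathcal H_k}{\kappa-1},\qquad \varrho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Then $\|X\|\le1$, and the Poisson kernel identity gives
$$\mathcal H_k^{-1}=\kappa^{-1/2}\Big(I+2\sum_{l\ge1}\varrho^l\,\mathsf T_l(X)\Big). \tag{2}$$
Since $X$ is block tridiagonal, (2) implies $\|[\mathcal H_k^{-1}]_{kj}\|\le2\varrho^{k-j}$.

**Algorithm 1** (period $k$; all nodes hold the same $\xi_{k-1}$, and $\xi_0=0$)

*Local prediction*

1. Node $i$ computes $r_i=H_{i,k}^\top R_{i,k}^{-1}(y_{i,k}-H_{i,k}F\xi_{k-1})$.

*Distributed correction*

2. Find the least power of two $\nu_k\ge\max\{1,\max_i\|r_i\|\}$, sending exponents in unary.
3. Set $t_0=[0;\dots;0;\sum_ir_i]$, $t_1=Xt_0$, and $t_{l+1}=2Xt_l-t_{l-1}$ for $1\le l<l^*$.
4. Output $\xi_k=F\xi_{k-1}+\kappa^{-1/2}\big[t_0+2\sum_{l=1}^{l^*}\varrho^lt_l\big]_k$.

Whenever a sum over the nodes is needed, each node rounds its summand to multiples of $\delta\nu_k$. The sum is accumulated along the tree and sent back.

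*Proof of Theorem 2.* Each step of the recurrence adds a rounding error of norm $O(N\sqrt{nl^*}\,\delta\nu_k)$. Later steps multiply it by Chebyshev polynomials of the second kind in $X$, whose norms are at most $l^*+1$. Thus, for any fixed $p$, we can choose $l^*=O(\sqrt\kappa\log\mu)$ and $\log(1/\delta)=O(\log\mu)$ so that
$$\xi_k=F\xi_{k-1}+P_k\sum_ir_i+\epsilon_k,\qquad\|\epsilon_k\|\le\mu^{-p}\nu_k. \tag{3}$$
Moreover $\|t_l\|\le2N\nu_k$, so every number sent in step 3 takes $O(\log\mu)$ bits.

By (1), the deviation $e_k=\xi_k-\hat x_k$ satisfies
$$\|e_k\|=\Big\|\sum_j[\mathcal H_k^{-1}]_{kj}P_j^{-1}\epsilon_j\Big\|\le2\kappa\mu^{-p}\sum_{j\le k}\varrho^{k-j}\nu_j .$$
We also have $r_i=J_{i,k}(x_k-F\hat x_{k-1}-Fe_{k-1})+H_{i,k}^\top R_{i,k}^{-1}v_{i,k}$, so $\mathbb E\nu_k^2\le\mu^C(1+\mathbb E\|e_{k-1}\|^2)$. For a large constant $p$, induction gives $\mathbb E\|e_k\|^2\le\min\{1,\varepsilon/\kappa\}$.

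Since $e_k$ is a function of the data, the error covariance is $P_k+\mathbb E\,e_ke_k^\top\le(1+\varepsilon)P_k$.

The vector $t_l$ has at most $l+1$ nonzero blocks, and $\mathbb E\log\nu_k=O(\log\mu)$. The load is therefore $O(nl^{*2}\log\mu)$. Alternatively, the nodes can sum rounded copies of the $J_{i,k}$ and approximate $P_k$ locally. This gives (3) with load $O(n^2\log\mu)$.

For the last claim, let $\theta=\Gamma/2$. At every time, node 1 adds a fictitious measurement with value zero and information matrix $\theta I$. The Hessian $\mathcal H_k+\theta I$ has condition number at most $1+2\kappa/\Gamma$, and Algorithm 1 applies after rescaling. It now approximates the last block of $\tilde{\mathbf x}=(\mathcal H_k+\theta I)^{-1}\mathcal H_k\hat{\mathbf x}$.

Normalized stability gives $\operatorname{Cov}\hat{\mathbf x}\le I$. Hence $\operatorname{Cov}\tilde{\mathbf x}\le I$, which preserves the bound on $\nu_k$, and
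$$\operatorname{Cov}(\tilde{\mathbf x}-\hat{\mathbf x})\le\theta^2(\mathcal H_k+\theta I)^{-2}\le\tfrac\theta4\mathcal H_k^{-1}.$$
The error covariance is at most $(1+\theta/2+2\varepsilon)P_k\le\Gamma P_k$. $\blacksquare$

## IV. Lower Bounds for Two-party Problems

Alice holds $A_1,\dots,A_T$ and Bob holds $B_1,\dots,B_T$. These matrices are independent and Haar distributed on $SO(d)$, where $d$ exceeds a large absolute constant. All other randomness is public and independent of them. This includes further independent Haar matrices $O_1,\dots,O_T$. For $0\le\rho<1$ and $\gamma=\sqrt{1-\rho^2}$, define
$$M_s=B_sA_s,\qquad Y_s=\gamma M_s(I-\rho M_s)^{-1},\qquad Z=T^{-1/2}\sum_{s=1}^TO_sY_s .$$
We use two parameter choices.

- *Case I:* $\rho=1-1/T$ and $C\le T\le d^{1/300}$.
- *Case II:* $\rho=0$ and $T=d$.

Two standard facts are needed. First, given the public variables and the transcript of a protocol, the two inputs remain independent. A message from one party does not change the conditional law of the other party's input.

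Second, products of $SO(d)$ satisfy a logarithmic Sobolev inequality with constant $O(1/d)$, whatever the number of factors [18, Ch. 5]. Hence every $f$ that is 1-Lipschitz for the Frobenius norm satisfies
$$\log\mathbb Ee^{t(f-\mathbb Ef)}\le Ct^2/d. \tag{4}$$
Let $\nu$ be a law with relative entropy $D$ with respect to Haar measure. The Donsker–Varadhan inequality turns (4) into
$$|\mathbb E_\nu f-\mathbb Ef|^2\le CD/d. \tag{5}$$
Taking $f$ linear shows that the mean of $\nu$ has squared Frobenius norm at most $CD/d$.

### A. Quantities that a protocol cannot change

Fix one pair $(A,B)=(A_s,B_s)$, and let $\eta=d^{-1/2}$. We first reveal a little extra information to keep its conditional covariances small. This is a version of the pinning technique [19], [20].

**Lemma 1.** After each message of a finite protocol, one can insert further messages from the same speaker with the following effect. Let $\mathcal F_j$ be generated by the public variables, the first $j$ original messages and their insertions. Put $a_j=\mathbb E[A|\mathcal F_j]$ and $b_j=\mathbb E[B|\mathcal F_j]$. Then:

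- (i) Given $\mathcal F_j$, the covariances of $A$ and $B$, viewed as vectors in $\mathbb R^{d^2}$, are at most $\eta I$.
- (ii) Each step changes at most one of $a_j$ and $b_j$.
- (iii) $V_j:=\mathbb E(\|a_j\|_F^2+\|b_j\|_F^2)\le CI_j/d$. Here $I_j$ is the mutual information between $(A,B)$ and the first $j$ original messages, given the public variables.

The insertions do not depend on the later part of the protocol. $\diamond$

*Proof.* Property (i) holds initially by (4). Suppose Alice has just spoken. As long as the conditional covariance of $A$ has an eigenvalue above $\eta$, she takes a measurably chosen unit top eigenvector $U$. She announces $\langle U,A\rangle$, rounded to a multiple of $d^{-1/2}$. Bob does likewise after his messages.

An insertion takes at most $2d+1$ values and leaves variance at most $1/(4d)$ in direction $U$. It therefore increases the squared norm of the conditional mean by at least $\eta/2$ in conditional expectation. That squared norm is at most $d$, so the insertions terminate almost surely. This proves (i) and (ii).

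The same count bounds the expected number of insertions through step $j$ by $2V_j/\eta$. Given the original messages, the possible insertion sequences form a prefix-free set. Their conditional entropy is thus at most $(2V_j/\eta)\log(2d+1)$. By (5),
$$V_j\le\frac Cd\Big(I_j+\frac{2V_j}\eta\log(2d+1)\Big).$$
For large $d$, this gives (iii). $\blacksquare$

The next lemma is the central step. It shows that alternating products of the conditional means are almost conserved, however many rounds there are.

**Lemma 2.** Let $A,B$ be random contractions, and let $(\mathcal F_j)_{j=0}^{j^*}$ be a filtration satisfying (i) and (ii). Suppose $V_{j^*}\le V$, where $V\ge1$. Let $u,v$ be $\mathcal F_0$-measurable unit vectors, and let
$$\Phi(a,b)=u^\top(ba)^mv\ \ (m\ge1)\qquad\text{or}\qquad\Phi(a,b)=\operatorname{tr}(ba)^m\ \ (m\ge2).$$
Then
$$\mathbb E\min\{1,|\Phi(a_{j^*},b_{j^*})-\Phi(a_0,b_0)|\}\le Cm^2V\eta^{1/8}.\qquad\diamond$$

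*Proof.* Put $\Lambda=\eta^{-1/8}$. We may assume $V\le\Lambda$. The matrix
$$g_j=[\,a_j\ \ a_j^\top\ \ b_j\ \ b_j^\top\ \ u\ \ v\,]$$
is a martingale with $\|g_j\|\le3$ and $\mathbb E\|g_j\|_F^2\le4V$. Call step $j$ *active* if $\|g_i\|_F^2\le\Lambda$ for all $i<j$. By Doob's inequality, all steps are active with probability at least $1-4V/\Lambda$.

Let $\Delta_j$ be the increment of whichever mean changes at step $j$. Then $\sum_j\mathbb E\|\Delta_j\|_F^2\le V$. Put $h_j=\|g_{j-1}^\top\Delta_jg_{j-1}\|_F$ for active steps, and $h_j=0$ otherwise. We claim that
$$\sum_j\mathbb Eh_j^2\le CV\Lambda\sqrt\eta. \tag{6}$$

Set $\delta^2=\Lambda\sqrt\eta\le1$. Divide time into epochs, ending an epoch as soon as $g_j$ is farther than $\delta$ in Frobenius norm from its value $\hat g$ at the start of the epoch. By orthogonality of martingale increments, the expected number of epochs is at most $1+4V/\delta^2$. Every step of an epoch satisfies
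$$h_j\le\|\hat g^\top\Delta_j\hat g\|_F+6\delta\|\Delta_j\|_F .$$

Condition on the start of an epoch. The expected sum of $\|\hat g^\top\Delta_j\hat g\|_F^2$ over all later steps is at most the total conditional variance of $\hat g^\top A\hat g$ and $\hat g^\top B\hat g$. By (i), this is at most $2\eta\|\hat g\|_F^4$. An epoch can contain an active step only if $\|\hat g\|_F^2\le\Lambda$. Hence $\sum_j\mathbb Eh_j^2\le C(\eta\Lambda^2V/\delta^2+\delta^2V)$, which is (6).

Now expand $\Phi$ along the segment traversed in an active step. All matrices on this segment are contractions. By (ii), each occurrence of $\Delta_j$ in a derivative stands between two factors that do not move. Each of them is the other party's mean, $u^\top$ or $v$. The product of these three factors is a block of $g_{j-1}^\top\Delta_jg_{j-1}$.

It follows that the linear term is at most $m\sqrt\Lambda\,h_j$ in absolute value. For the trace, this uses $m\ge2$, which leaves a further factor of Frobenius norm at most $\sqrt\Lambda$. Similarly, the Taylor remainder is at most $m^2h_j\|\Delta_j\|_F$.

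The linear terms of the active steps are martingale differences, so (6) bounds their sum in $L^2$. The remainders are bounded in $L^1$ by (6) and Cauchy–Schwarz. Both sums are at most
$$Cm^2\sqrt\Lambda\,(V\Lambda\sqrt\eta)^{1/2}=Cm^2\sqrt V\,\eta^{1/8}.$$
Adding the probability $4V/\Lambda$ completes the proof. $\blacksquare$

Small traces will be used through a quantitative form of the classical determinant estimate for trace-class Volterra operators [21].

**Lemma 3.** For every contraction $S$ and every $m\ge1$,
$$\|S^m\|\le\Big(\frac{6\|S\|_*}m\Big)^m+\sum_{l=2}^m|\operatorname{tr}S^l|.\qquad\diamond$$

*Proof.* Write $\tau=\|S\|_*$, and let $h$ be the last sum. We may assume $\tau>0$ and $h\le1$.

The singular values of $I-zS$ are at most $1+|z|\sigma_i(S)$. Hence $\Psi(z)=e^{z\operatorname{tr}S}\operatorname{adj}(I-zS)$ satisfies $\|\Psi(z)\|\le e^{2\tau|z|}$ for complex $z$. Cauchy's estimate on $|z|=m/(2\tau)$ bounds its $m$th Taylor coefficient by $\|\Psi_m\|\le(2e\tau/m)^m$.

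Near zero,
$$\Psi(z)=\exp\Big(-\sum_{l\ge2}\frac{z^l\operatorname{tr}S^l}l\Big)\sum_{l\ge0}z^lS^l .$$
Comparing coefficients gives $\|\Psi_m-S^m\|\le e^{h/2}-1\le h$. $\blacksquare$

### B. Powers beyond the reach of a protocol

We now obtain a linear-algebraic counterpart of pointer chasing [22]. A protocol that moves the conditional means by $\tau$ in squared norm cannot produce a vector correlated with $(BA)^mv$ for $m\gg\tau$.

**Lemma 4.** Consider a protocol with two phases and at most $3d^{1.01}$ bits. Let $v$ be a public uniform unit vector, independent of everything used in the first phase. Let $u$ be a unit vector determined by the transcript and the public variables. Apply Lemma 1, let $j_0,j_1$ be the ends of the phases, and put
$$\tau=\|a_{j_1}-a_{j_0}\|_F^2+\|b_{j_1}-b_{j_0}\|_F^2 .$$
For $1\le m\le d^{1/150}$,
$$|u^\top(BA)^mv|\le(6\tau/m)^m+\zeta_m,\qquad\zeta_m\ge0,\quad\mathbb E\zeta_m\le Cd^{-1/32}.\qquad\diamond$$

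*Proof.* Pad the phases so that $j_0,j_1$ are deterministic. Append a third phase, ending at $j_2$. Starting from $v_0=v$, the parties alternately announce $Av_i$ and $Bv_i$, rounded to multiples of $1/d$, as $v_{i+1}$. They stop at $v_{2m}$. This adds $O(md\log d)$ bits, so Lemma 1 gives $V_{j_2}\le V:=Cd^{0.01}$.

We first remove what was learned in the first phase. Define
$$W=\big((1+\eta)I+(1+\eta^{-1})a_{j_0}^\top a_{j_0}\big)^{-1/2},\qquad A'=(A-a_{j_0})W,$$
and define $B'$ in the same way. Since $\|(A-a_{j_0})x\|^2\le x^\top W^{-2}x$, the matrix $A'$ is a contraction. Also $\|W\|\le1$ and $\|I-W\|_F^2\le\operatorname{tr}(W^{-2}-I)$. Therefore
$$\mathbb E\|A-A'\|_F^2\le CV\sqrt d. \tag{7}$$

For $j\ge j_0$, the conditional mean of $A'$ is $a_j'=(a_j-a_{j_0})W$, and similarly for $B'$. Both means vanish at $j_0$. Properties (i) and (ii) and the bound $V$ carry over because $\|W\|\le1$.

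Let $S=b'_{j_1}a'_{j_1}$, so that $\|S\|_*\le\tau$. Lemma 2 on $[j_0,j_1]$ and on $[j_1,j_2]$ applies to the quantities
$$|\operatorname{tr}S^l|\ \ (2\le l\le m),\qquad|u^\top S^mv-u^\top(b'_{j_2}a'_{j_2})^mv|. \tag{8}$$
Each of them, truncated at 1, has mean at most $Cm^2Vd^{-1/16}$.

It remains to compare with the true product. Each $v_i$ is within $id^{-1/2}$ of $U_iv$, where $U_i$ is a product of copies of $A$ and $B$. Since $v$ is independent of $(A,B,A',B')$, (7) gives
$$\mathbb E\|A'v_i-v_{i+1}\|\le Cm\sqrt V\,d^{-1/4}$$
for even $i$. The same holds for $B'$ and odd $i$. The vectors $v_i$ are $\mathcal F_{j_2}$-measurable, so Jensen's inequality lets us replace $A',B'$ by $a'_{j_2},b'_{j_2}$. Telescoping yields
$$\mathbb E\|(b'_{j_2}a'_{j_2})^mv-(BA)^mv\|\le Cm^2\sqrt V\,d^{-1/4}.$$

Combine this with (8) and Lemma 3. We may truncate $\zeta_m$ at 1, because $|u^\top(BA)^mv|\le1$. Then $\mathbb E\zeta_m\le Cm^3Vd^{-1/16}\le Cd^{-1/32}$. $\blacksquare$

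The empty protocol, for which $\tau=0$, already has a useful consequence. In Case I, put $\psi_{s,m}=O_sM_s^mv$ for $s\le T$ and $1\le m\le T^2$. Apply Lemma 4 to pair $s$, treating the other pairs as public. Take $u=v$, and then $u=O_s^\top\psi_{s',m'}$ for $s'\ne s$. Every off-diagonal entry of the Gram matrix of the $\psi_{s,m}$ then has mean absolute value at most $Cd^{-1/32}$. Hence
$$\mathbb E\|\mathrm{Gram}-I\|\le CT^6d^{-1/32}\le Cd^{-1/100}. \tag{9}$$

Moreover,
$$Zv=\sum_{s\le T}\sum_{m\le T^2}c_m\psi_{s,m}+e,\qquad c_m=\frac{\gamma\rho^{m-1}}{\sqrt T}\le\frac{\sqrt2}T,\qquad\|e\|\le2Te^{-T}. \tag{10}$$
We have $\sum_{s,m}c_m^2=1-\rho^{2T^2}$ and $\|Y_sv\|^2=1+2\sum_{m\ge1}\rho^mv^\top M_s^mv$. These identities and the estimates above give
$$\Pr(\|Zv\|\ge0.9)\ge0.99,\qquad\mathbb E\|Y_s\|_F^2\le2d. \tag{11}$$
In Case II, (11) holds for every fixed unit vector $v$. Indeed, $Y_s$ is orthogonal, and $\|Zv\|^2$ has mean 1 and variance at most $2/d$.

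### C. The cost of applying $Z$

**Lemma 5.** In Case I, let the parties exchange at most $d^{1+1/300}$ bits before an independent uniform unit vector $v$ is announced. They then exchange at most $\beta$ bits and agree on a unit vector $u$. If $\Pr(u^\top Zv\ge1/2)\ge1/2$, then $\beta\ge cT^2d$. $\diamond$

*Proof.* Assume $\beta\le T^2d$. Run the preparation once, and then answer $r=\lceil d^{1/300}\rceil$ independent queries. The pairs $(A_s,B_s)$ are independent, so their mutual informations with the transcript sum to at most $r(d+\beta)$.

Apply Lemma 1 separately to each pair. Let $\tau_{s,i}$ be the squared increment of the means of pair $s$ during query $i$. Orthogonality of increments and (iii) give $\sum_{s,i}\mathbb E\tau_{s,i}\le Cr(1+\beta/d)$. Fix a query whose increments $\tau_s$ satisfy
$$\sum_s\mathbb E\tau_s\le C(1+\beta/d).$$

Apply Lemma 4 with this query as the second phase and with the vector $O_s^\top u$. In (10), the terms with $m>12\tau_s+6$ contribute at most
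$$\sqrt2\sum_{m\ge7}2^{-m}+\sum_{s,m}\zeta_{s,m}$$
to $|u^\top Zv|$. The first summand is below $0.03$, and the second has mean at most $Cd^{-1/50}$.

When the Gram matrix has norm at most 2, the remaining terms of the double sum add up to a vector of squared norm at most
$$4T^{-2}\sum_s(12\tau_s+6).$$
This has mean at most $C(1/T+\beta/(T^2d))$. If $\beta\le cT^2d$, then (9) and Markov's inequality give $\Pr(u^\top Zv\ge1/2)<1/2$. $\blacksquare$

Case II needs only a variance argument, in the spirit of the lower bounds for the gap-Hamming problem [23], [24].

**Lemma 6.** In Case II, suppose the parties agree on unit vectors $u_1,\dots,u_d$ with $\Pr(u_i^\top Ze_i\ge1/2)\ge0.9$ for every standard basis vector $e_i$. Then they use at least $cd^3$ bits. $\diamond$

*Proof.* A bar denotes conditional expectation given the transcript and the public variables. Since $\mathbb E\|Ze_i\|^2=1$, we have $\mathbb E\,u_i^\top Ze_i\ge0.45-\sqrt{0.1}>1/8$. Hence $\mathbb E\|\bar Z\|_F^2\ge d/64$, and
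$$\mathbb E\|Z-\bar Z\|_F^2\le\tfrac{63}{64}d. \tag{12}$$

Write $Z=d^{-1/2}\mathbf B\mathbf A$, where $\mathbf A=[A_1;\dots;A_d]$ and $\mathbf B=[O_1B_1\ \cdots\ O_dB_d]$. Let $\nu$ be the conditional law of the inputs, $D$ its relative entropy, and $\omega=C\sqrt{(D+1)/d}$. Under Haar measure, $\mathbb E\mathbf A\mathbf A^\top=\mathbb E\mathbf B^\top\mathbf B=I$. By (4) and (5), every orthogonal projection $\Pi$ of rank $m$ satisfies
$$\mathbb E_\nu\|\Pi\mathbf A\|_F\ge\sqrt m-\omega,\qquad\mathbb E_\nu\|(\mathbf B-\bar{\mathbf B})\Pi\|_F\ge\sqrt m-2\omega .$$

Let $\Sigma=\mathbb E_\nu(\mathbf B-\bar{\mathbf B})^\top(\mathbf B-\bar{\mathbf B})$, and let $\Pi$ project onto its eigenvalues below $0.99$. The second inequality gives $\operatorname{rank}\Pi\le C\omega^2$. Apply the first to $I-\Pi$ and use conditional independence:
$$\mathbb E_\nu\|Z-\bar Z\|_F^2\ge d^{-1}\mathbb E_\nu\operatorname{tr}(\mathbf A^\top\Sigma\mathbf A)\ge0.99d-C\omega .$$
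With (12), this forces $\mathbb E\omega\ge cd$, so $\mathbb ED\ge cd^3$. Finally, $\mathbb ED$ is at most the number of bits. $\blacksquare$

To use these lemmas, it is enough that Alice knows $Zv$ within distance $1/10$. She normalizes her estimate and announces the nearest point $u$ of a fixed $1/10$-net of the sphere, using $5d$ bits. If $\|Zv\|\ge0.9$, then $u^\top Zv\ge1/2$.

## V. Lower Bounds for DKF Problem

### A. Construction of the plant and the sensors

Let $d=\lfloor n/8\rfloor$ and $\sigma^2=16/\kappa\le1/4$. The state consists of $p_k,q_k\in\mathbb R^{4d}$ and at most seven unused white coordinates of variance $\sigma^2$. The plant is a delay line:
$$p_k\sim\mathsf N(0,I/4)\ \text{independently},\qquad q_k=p_{k-1}+\mathsf N(0,\sigma^2I).$$
Its trajectory covariance is at most $(1/2+\sigma^2)I$, so it is normalized stable.

Split $p_k$ and $q_k$ into four blocks of size $d$. The sensors measure the following quantities, each with noise $\mathsf N(0,\sigma^2I)$:
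$$\begin{aligned}
y_k^1&:\ p_k^1-q_k^1, & y_k^2&:\ p_k^2-A_k(\gamma p_k^1+\rho p_k^3),\\
y_k^3&:\ p_k^3-B_kp_k^2,\qquad & y_k^4&:\ p_k^4-q_k^4-T^{-1/2}O_kp_k^3 .
\end{aligned}\tag{13}$$
At $k=1$ we omit $y_1^1$ and the term $q_1^4$. For $k>T$ we set $A_k=B_k=O_k=0$. At certain times there is also a *probe*, which measures $p_k^1$ with noise variance at least $\sigma^2$. The stacked output matrix has squared norm at most 13. Thus $\mathcal H_k\le(4+15/\sigma^2)I\le\kappa I$, and every such sequence is admissible.

Given a cut, Alice simulates one side and Bob the other. One of Bob's nodes receives $y_k^3$, and one of Alice's nodes receives all other measurements.

The measurements tie all the $p_k^1$ to one unknown vector. Each sample passes this vector through a new feedback loop, and $p_k^4$ accumulates the outputs. When a probe reveals the vector, CKF applies $Z$ to it.

To make this precise, fix $T\le k\le2T$ and let $\mathbf p=[p_1;\dots;p_k]$. The measurements (13) up to time $k$, followed by $p_k^1$, form a vector $\mathcal L\mathbf p+\mathbf e$. The matrix $\mathcal L$ is square. The entries of $\mathbf e$ are independent of each other and of $\mathbf p$, with variances at most $2\sigma^2$. Let $E$ denote the embedding of $\mathbb R^d$ as the last block of a vector.

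**Lemma 7.** In Cases I and II, $\mathcal L$ is invertible and the following hold, where expectations include the random matrices.

- (i) We have $x_k=\ell+Gp_k^1+\epsilon$, where $\ell$ is linear in the measurements (13), $\mathbb E\|G\|_F^2\le Cd$ and $\mathbb E\|\epsilon\|^2\le C\sigma^2Td$. The $p^4$-block of $G$ is $Z$.
- (ii) The event $\mathcal E=\{\|\mathcal L^{-1}E\|^2\le C_1T\}$ has probability at least $0.99$, for an absolute constant $C_1$. $\diamond$

*Proof.* Without noise, the equations are solved by
$$\begin{aligned}
p_j^1&=p_k^1-\sum_{j<i\le k}y_i^1, & p_j^3&=Y_jp_j^1+(I-\rho M_j)^{-1}(B_jy_j^2+y_j^3),\\
p_j^2&=y_j^2+A_j(\gamma p_j^1+\rho p_j^3),\quad & p_j^4&=\sum_{i\le j}(y_i^4+T^{-1/2}O_ip_i^3).
\end{aligned}$$
Let $Z_j=T^{-1/2}\sum_{i\le j}O_iY_i$. The $O_i$ are independent and centered, so (11) gives $\mathbb E\|Z_j\|_F^2\le2d$. Since $\gamma^{-2}\le T$, it also gives $\mathbb E\|(I-\rho M_j)^{-1}\|_F^2\le2Td$.

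The formulas now show that each block row of $\mathcal L^{-1}$ has mean squared Frobenius norm at most $CTd$. Its last block contributes at most $Cd$. Together with $q_k=p_{k-1}+\mathsf N(0,\sigma^2I)$, this proves (i).

The $j$th part of $\mathcal L^{-1}Ev$ is $[v;B_j^\top Y_jv;Y_jv;Z_jv]$. For (ii) it therefore suffices to show $\sum_jY_j^\top Y_j\le CTI$ and $\max_j\|Z_j\|\le C$.

With probability at least $0.995$, we have $\sum_j\|Y_j\|_F^2\le400Td$. Conjugating the $Y_j$ by independent Haar matrices $U_j$ preserves their law. For a fixed unit vector $v$, the function $(\sum_j\|Y_jU_jv\|^2)^{1/2}$ of the $U_j$ has mean at most $20\sqrt T$ and Lipschitz constant at most $\sqrt{2T}$. By (4), it exceeds $C\sqrt T$ with probability at most $e^{-10d}$. A union bound over a $1/2$-net proves the first estimate.

Given that estimate, $u^\top Z_jv$ is a centered $C$-Lipschitz function of the $O_i$ for all unit vectors $u,v$. Inequality (4) and a union bound over two $1/4$-nets and $j\le T\le d$ prove the second. $\blacksquare$

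### B. Simulation of the measurements

The law of the data depends jointly on both parties' matrices, so the data might help the filter. We handle this by letting the parties generate the data themselves.

Let $\mathbf y$ collect all data up to time $k$, ending with a probe at time $k$. Let $\Sigma_y$ be its covariance given the matrices. In our applications, on $\mathcal E$,
$$\sigma^2I+\lambda EE^\top\le\Sigma_y\le CI \tag{14}$$
for a public number $\lambda>0$.

**Lemma 8.** Assume (14) and $T,\kappa\le d$. With $O(\kappa Td\log^2d)$ bits, the parties can agree on a vector $\mathbf y^\circ$ with the following property. For independent $g\sim\mathsf N(0,I_d)$ and any matrices in $\mathcal E$, each of the vectors $\mathbf y^\circ\pm\sqrt\lambda Eg$ has a law within total variation $C/d$ of $\mathsf N(0,\Sigma_y)$. $\diamond$

*Proof.* The matrix $\Sigma_0=\Sigma_y-\lambda EE^\top-\sigma^2I/2$ has spectrum in $[8/\kappa,C]$. The binomial series in $I-\Sigma_0/C$ therefore approximates $\Sigma_0^{1/2}$ within $d^{-4}$ after $O(\kappa\log d)$ terms.

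The state and noise covariances are public, and each sensor row is known to one party. A product with $\Sigma_0$ thus takes two exchanges of $O(Td)$ numbers. Using $O(\log d)$ bits per number, the parties apply the series to the normalization of a public standard Gaussian vector $g'$. They obtain $\Sigma_0^{1/2}g'$ within $d^{-3}\|g'\|$.

Finally, they add a public $\mathsf N(0,\sigma^2I/2)$ vector. The numerical error then costs at most $Cd^{-3}\mathbb E\|g'\|/\sigma\le C/d$ in total variation. $\blacksquare$

### C. Proof of Theorem 1

For (a) and (b), use a single probe of variance $\sigma^2$ at time $k=T$. Then $\Sigma_y\ge\mathcal L\mathcal L^\top/4+\sigma^2I$. On $\mathcal E$ we have $EE^\top\le C_1T\mathcal L\mathcal L^\top$, so (14) holds with $\lambda=1/(4C_1T)$.

Let $\tilde x=\ell+G\cdot(\text{probe})$. By Lemma 7, its mean square error is at most $C\sigma^2Td$. The same bound holds for $\mathbb E\operatorname{tr}P_T$, because CKF is optimal. At Alice's node $i$, a $\Gamma$-accurate algorithm therefore satisfies
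$$\mathbb E\|\hat x_{i,T}-\tilde x\|^2\le C\Gamma\sigma^2Td. \tag{15}$$
Let $\beta$ be the load on the cut.

*Part (a).* Use Case I with $T=\lfloor c_1\sqrt{\kappa/\Gamma}\rfloor$, where $c_1$ is a small constant. We may assume $\beta\le T^2d$.

In the preparation phase, the parties generate $\mathbf y^\circ$ and run the filter through time $T-1$. Given $v$, they multiply it by an independent public radius to obtain $g\sim\mathsf N(0,I_d)$. They then run period $T$ twice from the same memory state, on the data $\mathbf y^\circ\pm\sqrt\lambda Eg$. This is possible because only the probe differs.

They abort if the earlier periods use more than $100T\beta$ bits, or if either final run uses more than $100\beta$. Since $n\ge\kappa^C$, the preparation uses at most $d^{1+1/300}$ bits.

Let $z_\pm$ be the $p^4$-blocks of Alice's two estimates. The corresponding blocks of $\tilde x$ differ by exactly $2\sqrt\lambda Zg$. Apply Lemma 8, (15) and Markov's inequality. With probability at least $0.9$, there is no abort, $\|g\|^2\ge d/2$, and
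$$\Big\|\frac{z_+-z_-}{2\sqrt\lambda\|g\|}-Zv\Big\|^2\le C\Gamma\sigma^2T^2\le Cc_1^2\le\frac1{100}.$$
By (11) and Lemma 5, $200\beta+5d\ge cT^2d$. Since $\kappa\ge C\Gamma$, it follows that $\beta\ge cn\kappa/\Gamma$.

*Part (b).* Use Case II. Draw the trajectory and the noises publicly, so that each party can compute its own measurements. Run the filter through time $T-1$. For each $i\le d$, run period $T$ twice, with the probe shifted by $\pm\sqrt\lambda e_i$. Abort as before, with $10^5$ in place of 100.

On $\mathcal E$, each shift $h$ of the data satisfies $h^\top\Sigma_y^{-1}h\le1$ by (14). Its likelihood ratio has second moment at most $e$. Thus a subset of $\mathcal E$ of probability $\alpha$ has probability at most $\sqrt{e\alpha}$ after the shift. By (15), for each $i$, with probability at least $0.95$ the relevant runs finish and
$$\Big\|\frac{z_+-z_-}{2\sqrt\lambda}-Ze_i\Big\|^2\le C\Gamma\sigma^2d^3\le\frac1{100}.$$
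The whole protocol uses $O(d\beta+d^2)$ bits. By (11) and Lemma 6, $\beta\ge cn^2$.

*Part (c).* Choose a large constant $\alpha$ and then a small constant $c_1$. Use Case I with $T=\lfloor c_1\sqrt\kappa\rfloor$. Place a probe of variance $1/(\alpha T)$ at time $T$, and probes of variance 1 at times $T+1,\dots,2T$. Fix $T<k\le2T$. The noise of the last probe gives (14) with $\lambda=1/2$.

Let $P^{11}$ and $P^{41}$ be the blocks of $P_k$ for $(p^1,p^1)$ and $(p^4,p^1)$. Estimating $p_k^1$ from the first probe and the measurements $y_j^1$ gives
$$P^{11}\le\big(1/(\alpha T)+2\sigma^2T\big)I .$$
In the other direction, $v^\top(P^{11})^{-1}v$ is the minimum of the quadratic form $\mathcal H_k$ over trajectories with $p_k^1=v$. Take $\mathbf p=\mathcal L^{-1}Ev$ and $q_j=p_{j-1}$. On $\mathcal E$ this gives $(P^{11})^{-1}\le(\alpha+1+4C_1)TI$.

By Lemma 7(i), $P^{41}-ZP^{11}$ is the posterior cross-covariance of the $p^4$-block of $\epsilon$ with $p_k^1$. Its mean squared Frobenius norm is therefore at most $C\sigma^2d/\alpha$. Combining these estimates,
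$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\alpha TP^{41}-Z\|_F^2\big]\le C(\alpha^{-2}+\alpha c_1^2)\,d .$$

Lemma 7(i) also gives $\mathbb E\operatorname{tr}P_k\le Cd/T$. By orthogonality,
$$\mathbb E\|\hat x_{i,k}-\hat x_k\|^2\le C(\Gamma-1)d/T .$$
The gain of CKF from the last probe to the $p^4$-block is $P^{41}$. Repeat the simulation of (a) at time $k$. If $\Gamma-1\le c/\sqrt\kappa$, then
$$\frac{\alpha T(z_+-z_-)}{\sqrt2\,\|g\|}$$
is within $1/10$ of $Zv$ with probability at least $0.9$, before aborts are imposed.

Let $\beta_k$ be the expected traffic in period $k$, averaged over the matrices. Suppose $\sum_{k\le2T}\beta_k\le T^3d$. Then the earlier periods fit into the preparation phase, and aborting at $100T^3d$ and $100\beta_k$ bits loses little probability. Lemma 5 gives $\beta_k\ge cT^2d$ for every $T<k\le2T$. In either case, the $2T$ periods carry at least $cT^3d$ expected bits.

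Repeat this pattern every $2T$ periods with fresh matrices. Since $q$ is not measured at the start of a block, the data of different blocks are independent. The states in the second half of a block are also independent of the earlier blocks. The earlier blocks can therefore be made public, and the same bound applies to each block. Summing over the $\lfloor K/(2T)\rfloor$ blocks and fixing a realization of the matrices proves (c). $\blacksquare$

## VI. Conclusions and Future Work

Although each correction step of DKF is a consensus optimization problem, filtering requires more communication than optimization. For normalized stable plants in high dimension, the optimal product of link load and error inflation is $n\kappa$, up to logarithms. For polynomially ill-conditioned models, exchanging information matrices is optimal up to a logarithm, even when a large constant loss of accuracy is allowed.

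Three limitations remain. First, the exponent in $n\ge\kappa^C$ is large. The natural conjecture is a load of order $n\min\{\kappa/\Gamma,n\}$ for all parameters, and it is not proved between the regimes (a) and (b). Second, the time-averaged bound requires $\Gamma\le1+c/\sqrt\kappa$; for larger $\Gamma$ the result concerns the busiest period. Third, the hard sensors vary with time. Fixed sensor models, as in [3], can be exchanged once, so their long-run cost is a different question.

## References

[1] B. M. Bell and F. W. Cathey, "The iterated Kalman filter update as a Gauss–Newton method," *IEEE Trans. Autom. Control*, 1993.

[2] J. Humpherys and J. West, "Kalman filtering with Newton's method," *IEEE Control Syst. Mag.*, 2010.

[3] K. Ryu and J. Back, "Distributed Kalman-filtering: Distributed optimization viewpoint," arXiv:1903.07807.

[4] R. Olfati-Saber, "Distributed Kalman filtering for sensor networks," *CDC*, 2007.

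[5] G. Battistelli, L. Chisci, G. Mugnai, A. Farina and A. Graziano, "Consensus-based linear and nonlinear filtering," *IEEE Trans. Autom. Control*, 2015.

[6] K. Ryu and J. Back, "Consensus optimization approach for distributed Kalman filtering: Performance recovery of centralized filtering," *Automatica*, 2023.

[7] M. Iqbal, K. Kumar and S. Särkkä, "Communication-efficient distributed Kalman filtering using ADMM," arXiv:2501.13003.

[8] O. Shorinwa, J. Yu, T. Halsted, A. Koufos and M. Schwager, "Distributed multi-target tracking for autonomous vehicle fleets," arXiv:2004.05965.

[9] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900.

[10] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[11] M. Dereziński, E. N. Epperly and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842.

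[12] O. Shamir, "A simple complexity lower bound for solving $Ax=b$," arXiv:2609.10874.

[13] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[14] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," arXiv:2403.19146.

[15] S. S. Vempala, R. Wang and D. P. Woodruff, "The communication complexity of optimization," arXiv:1906.05832.

[16] Y. Dagan, G. Kur and O. Shamir, "Space lower bounds for linear prediction in the streaming model," arXiv:1902.03498.

[17] S. Demko, W. F. Moss and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, 1984.

[18] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge Univ. Press, 2019.

[19] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

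[20] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Relat. Fields*, 2020.

[21] I. C. Gohberg and M. G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*, AMS, 1969.

[22] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.

[23] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of gap-Hamming-distance," *SIAM J. Comput.*, 2012.

[24] A. A. Sherstov, "The communication complexity of gap Hamming distance," *Theory Comput.*, 2012.
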